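\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\fna}{\mathrm{FNA}}
\DeclareMathOperator{\Hom}{Hom}

\title{Joint path-specific harm:\\ A finite basis theorem for partial identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-specific fractions negatively affected (FNAs) count harmed individuals one causal pathway at a time. They do not reveal whether different pathways harm the same people, or how much harm the total effect conceals. These questions concern the law of the \emph{harm profile}, the set of pathways that harm an individual. For $K$ pathways and arbitrary outcome marginals, we prove that $K(K+1)/2$ explicit numbers determine the sharp lower bound on \emph{every} monotone criterion of the profile. A second such family determines every sharp upper bound. We also obtain closed-form sharp bounds on concealed harm. We then ask which systems of counterfactual comparisons have a finite basis of this kind. Using quiver representations, we show that every Dynkin diagram has one. Conversely, a connected acyclic diagram with a finite basis for its lower bounds must be a path with at most one pendant arrow. For example, pathways that are each compared with a common baseline have a finite basis exactly when there are at most three. Finally, we give finite-sample confidence bounds for all monotone criteria of the profile at once. They need no margin condition, and their limit law is the largest eigenvalue of a Gaussian Hermitian matrix.
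\end{abstract}

\section{Introduction}

A treatment that helps on average may still hurt some individuals, and it may do so through several mechanisms. Yan, Frauen, Schr\"oder and Feuerriegel \cite{yan} study this through the counterfactual trajectory
\[
Y(0,M(0))\longrightarrow Y(1,M(0))\longrightarrow Y(1,M(1)).
\]
Their direct and indirect FNAs are the probabilities that the first and the second step go down. They bound each by Makarov's formula. They also note that the two do not add up to the total FNA, since a loss on one step can be recovered on the other.

\textbf{Illustrative example.} Suppose that half of all patients are harmed directly and half indirectly. It may be that everyone is harmed once. It may also be that half are harmed twice and the others not at all. Example~\ref{ex} gives two trials with the same average effects and the same Makarov bounds. The first rules out the second scenario and the other does not. So the marginals carry information about harm that separate bounds discard.

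\emph{Why is a finite answer unexpected?} A bound on a joint criterion is a multi-marginal transport problem with a discontinuous cost. Its dual has one unknown function per potential outcome, and each criterion poses a new problem. For one comparison, Makarov's theorem reduces each side of the problem to a single number. For several comparisons, we show that the existence of a finite reduction depends on the shape of the graph that they form.

\textbf{Contributions.}
(1)~We solve the joint problem for any number of sequential pathways and every monotone criterion, and we bound concealed harm sharply (Theorem~\ref{thm:path}, Corollaries~\ref{cor:all}--\ref{cor:mask}).
(2)~We prove a finite basis theorem for all Dynkin diagrams and a converse that leaves one family of trees undecided (Theorems~\ref{thm:dynkin} and~\ref{thm:no}).
(3)~We give simultaneous finite-sample inference (Theorem~\ref{thm:inf}).

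\section{Related Work}

$\bullet$ \textbf{Bounds on individual harm.} The bounds of Makarov and R\"uschendorf \cite{mak,rus} underlie work on the total FNA \cite{fan,kal} and on path-specific FNAs \cite{yan}. Tofighi \cite{tof} obtains sharp bounds on a tie-adjusted indirect comparison under cross-world independence, and shows that the mediator law can improve on bounds from the nested marginals. $\Rightarrow$ \emph{Each of these results concerns one comparison.}

$\bullet$ \textbf{Joint counterfactual events.} Mediated probabilities of causation are identified in \cite{rub,kt1} under monotonicity. Shu and Li \cite{shu} give sharp bounds on multivalued probabilities of causation. Kawakami and Tian \cite{kt2} bound the probability of a ranking by combining pairwise bounds, and note that the result is not sharp for three or more outcomes. Kellerer's duality \cite{kel} applies in general, but is infinite-dimensional. $\Rightarrow$ \emph{We describe the constraints on the whole law of the profile.}

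$\bullet$ \textbf{Quivers and random matrices.} We use Gabriel's theorem \cite{gab} and the description of orbit closures developed by Abeasis and Del Fra, Bongartz, and Zwara \cite{adf,bon,zwa}. The variety in Appendix~\ref{app:basis} is of a kind studied by Lusztig and Reineke \cite{lus,rei}, and the idea of taking its generic element comes from that work. The identity between Brownian last-passage times and Gaussian eigenvalues is due to \cite{bar,gtw}; we use the version in \cite{bgh}. $\Rightarrow$ \emph{Our addition is the link between orbit closures and identified sets.}

\textbf{Research gap.} We know of no earlier finite description of the joint bounds on path-specific harm, and of no result on when such a description exists.

\section{Problem setup}

\textbf{Notation.} Let $Y_k$, $0\le k\le K$, be the real potential outcome when the first $k$ pathways are switched to treatment. Larger outcomes are better. The trajectory above is the case $K=2$. Write $\mu_k$ and $F_k$ for the law and distribution function of $Y_k$, and $[i,j]=\{i,\dots,j\}$. The laws may be discrete, continuous or mixed.

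\textbf{Harm profiles.} The harm profile is
\[
H=\{k\in[1,K]:Y_k<Y_{k-1}\}.
\]
A \emph{criterion} is a real set function $\varphi$ that is nondecreasing under inclusion. The choice $\one\{k\in H\}$ gives a path-specific FNA. Other choices are harm along at least $j$ pathways, and the largest severity weight among the harmful pathways. We also consider the \emph{masked} fraction
\[
\fna_{\rm mask}=\Pr(H\neq\emptyset,\ Y_K\ge Y_0).
\]
It counts harmed individuals who are missed by $\fna_{\rm tot}=\Pr(Y_K<Y_0)$.

\begin{example}[Equal Makarov bounds, different conclusions]\label{ex}
Let $Y_0$ be uniform on $\{1,3\}$ and $Y_2$ uniform on $\{0,2\}$. In trial A, $Y_1$ is uniform on $\{0,3\}$. Direct harm is then the event $Y_1=0$ and indirect harm is the event $Y_1=3$, so everyone is harmed. In trial B, $Y_1$ is uniform on $\{1,2\}$. The two harm events are now $Y_0=3$ and $Y_2=0$, and they may coincide. In both trials each path-specific FNA equals $1/2$ and each average path effect equals $-1/2$. The bounds on the total FNA also agree.
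\end{example}

\textbf{Meaning of sharpness.} As in \cite{yan}, sharp bounds are the infimum and supremum over the set $\Pi(\mu)$ of all couplings of the marginals. These are exactly the identified bounds in a trial that adds treatment components one at a time and records outcomes (cf.\ \cite{rr}).

Under sequential ignorability the bounds remain valid, and the mediator law may improve them \cite{tof}. No improvement can come from a function of the three nested marginals alone that is continuous in total variation. Indeed, given any coupling, set $Y(0,\cdot)=Y_0$, $Y(1,0)=Y_1$ and $Y(1,1)=Y_2$. Independently, let $M(a)=a$ with probability $1-\epsilon$ and $M(a)=1-a$ otherwise. With randomised treatment this model satisfies sequential ignorability and overlap, and it reproduces the coupling as $\epsilon\to0$.

\textbf{Comparison diagrams.} A \emph{diagram} $Q=(V,E)$ is an orientation of a finite simple graph, with a potential outcome $Y_v\sim\mu_v$ at each vertex. Each arrow $e$ is \emph{weak} or \emph{strict}, and $\preceq_e$ denotes $\le$ or $<$ accordingly. Every directed cycle must contain a strict arrow. The arrow $e:u\to v$ \emph{holds} if $Y_u\preceq_eY_v$. Let $G(Y)$ be the set of arrows that hold.

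For the weak path $0\to\cdots\to K$, $G(Y)$ consists of the harmless pathways. For the strict path $K\to\cdots\to0$, it consists of the harmful ones. Both kinds of bound therefore come from
\[
\beta_\psi(\mu)=\sup_{\Pi(\mu)}\E\,\psi(G(Y)),\qquad \psi\text{ a criterion on subsets of }E .
\]
Let $\G(\mu)$ be the closure of the set of laws $q$ of random sets $S$ with $S\subseteq G(Y)$ almost surely, for some coupling $Y$. It is compact and convex. For any real set function $h$,
\begin{equation}\label{eq:support}
\max_{q\in\G(\mu)}\E_qh=\beta_{h^\uparrow}(\mu),\qquad h^\uparrow(S)=\max_{S'\subseteq S}h(S').
\end{equation}
So knowing $\G(\mu)$ is equivalent to knowing $\beta_\psi(\mu)$ for all criteria.

\begin{definition}
A \emph{finite basis} for $Q$ is a finite list of criteria $\psi_1,\dots,\psi_d$ such that, for every $\mu$,
\[
\G(\mu)=\{q:\ \E_q\psi_i\le\beta_{\psi_i}(\mu),\ i=1,\dots,d\}.
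\]
\end{definition}

\textbf{Objective.} We want to know when a finite basis exists, and to compute it for the trajectory.

\section{Sharp bounds for joint path-specific harm}

\subsection{Sequential pathways}

A \emph{run} $I$ is the arrow set of a directed path $v_0\to\cdots\to v_m$ with $m\ge1$ and distinct vertices. If its relations are $\preceq_1,\dots,\preceq_m$, put
\begin{equation}\label{eq:r}
r_I=\inf_{t_1\le\cdots\le t_m}\Big[\mu_{v_0}\{y\preceq_1t_1\}+\sum_{k=1}^{m-1}\mu_{v_k}\{t_k<y\preceq_{k+1}t_{k+1}\}+\mu_{v_m}\{y>t_m\}\Big].
\end{equation}
By a max-flow min-cut argument (Lemma~\ref{lem:run}), $r_I$ is the sharp upper bound on the probability that the whole run holds. We also denote it by the event, as in $r(Y_1<Y_0\le Y_2)$. Our first main result is that these are the only constraints.

\begin{theorem}[Runs form a basis]\label{thm:path}
Let $Q$ be a directed path. For all marginals,
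\[
\G(\mu)=\{q:\ q(I\subseteq S)\le r_I\text{ for every run }I\}.
\]
The same holds for a directed cycle, with the additional constraint $q(S=E)=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:basis}.\end{proof}

For $1\le i\le j\le K$ define
\[
\ell_{ij}=\sup_{t_i\le\cdots\le t_j}\ \sum_{k=i}^j\{F_k(t_k)-F_{k-1}(t_k)\},\qquad
u_{ij}=r(Y_j<Y_{j-1}<\cdots<Y_{i-1}).
\]
Rearranging \eqref{eq:r} gives $\ell_{ij}=1-r(Y_{i-1}\le\cdots\le Y_j)$. The Makarov interval for pathway $k$ is $[\ell_{kk},u_{kk}]$. In Example~\ref{ex}, $\ell_{12}$ is $1$ in trial A and $1/2$ in trial B. The next three corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[All monotone criteria]\label{cor:all}
For every criterion $\varphi$,
\begin{align*}
\inf_{\Pi(\mu)}\E\varphi(H)&=\min\{\E_p\varphi:\ p(H\cap[i,j]\ne\emptyset)\ge\ell_{ij}\text{ for all }i\le j\},\\
\sup_{\Pi(\mu)}\E\varphi(H)&=\max\{\E_p\varphi:\ p([i,j]\subseteq H)\le u_{ij}\text{ for all }i\le j\},
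\end{align*}
where $p$ ranges over laws on the subsets of $[1,K]$.
\end{corollary}

The size of these linear programs does not depend on the outcome space. If $\varphi$ depends only on $|H|$, then $O(K^3)$ variables suffice. To see this, write $p$ as a flow whose state at step $k$ records the last harmful pathway and the number of harmful pathways so far.

\begin{corollary}[Direct and indirect harm]\label{cor:two}
Let $K=2$. Let $\varphi$ take the values $0,a,b,c$ at $\emptyset,\{1\},\{2\},\{1,2\}$, and put $d=c-a-b$. The sharp bounds on $\E\varphi(H)$ are $a\ell_{11}+b\ell_{22}+d\,\underline x$ and $au_{11}+bu_{22}+d\,\overline x$, where
\[
(\underline x,\overline x)=
\begin{cases}
\big(\ell_{11}+\ell_{22}-\ell_{12},\ (u_{11}+u_{22}-1)_+\big),&d\le0,\\
\big((\ell_{11}+\ell_{22}-1)_+,\ u_{12}\big),&d>0.
\end{cases}
\]
\end{corollary}

\begin{corollary}[Masked harm]\label{cor:mask}
For $K\ge2$, the sharp bounds on $\fna_{\rm mask}$ are
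\begin{align*}
\underline{\fna}_{\rm mask}&=\big(\ell_{1K}-r(Y_K<Y_0)\big)_+,\\
\overline{\fna}_{\rm mask}&=\min\Big\{r(Y_0\le Y_K),\ \ r(Y_1<Y_0\le Y_K)+\sum_{k=2}^{K-1}u_{kk}+r(Y_0\le Y_K<Y_{K-1})\Big\}.
\end{align*}
\end{corollary}

\begin{remark}[Covariates]
Given covariates $X$, compute a bound from the conditional marginals and then average it over $X$. The result is sharp given those marginals, because near-optimal couplings can be selected measurably in $X$ \cite[Prop.~7.50]{bs}.
\end{remark}

\subsection{Which diagrams have a finite basis?}

The \emph{Dynkin graphs} are the paths (type A) and the trees made of three legs joined at one vertex, with leg lengths $(1,1,k)$ (type D) or $(1,2,2)$, $(1,2,3)$, $(1,2,4)$ (type E).

\begin{theorem}[Finite basis theorem]\label{thm:dynkin}
Every diagram on a Dynkin graph has a finite basis, whatever the direction and strictness of its arrows. One criterion for each positive root suffices.
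\end{theorem}
\begin{proof}See Appendix~\ref{app:basis}. The criteria are given in \eqref{eq:h}.\end{proof}

\begin{theorem}[Converse]\label{thm:no}
Let $Q$ be connected, with weak arrows and no directed cycle. Suppose that its underlying graph is not a path with at most one additional pendant edge. Then $\G(\mu)$ is not a polytope for some $\mu$. In particular, $Q$ has no finite basis.
\end{theorem}
\begin{proof}See Appendix~\ref{app:no}.\end{proof}

These theorems settle the following natural cases.

$\bullet$ \textbf{Offsetting pathways.} Every orientation of a path is Dynkin. So a finite basis also exists for functions that increase with harm on some pathways and decrease with harm on the others.

$\bullet$ \textbf{Parallel pathways.} Switch on each pathway alone and compare it with the baseline. The diagram for lower bounds on harm is a star with $K$ outward weak arrows. It has a finite basis \emph{if and only if} $K\le3$. For $K=3$, formula \eqref{eq:h} gives the seven criteria $\one\{S\cap J\ne\emptyset\}$ with $J\ne\emptyset$, together with $\min\{|S|,2\}$.

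$\bullet$ \textbf{Total harm.} Adding the strict arrow $K\to0$ to the weak trajectory preserves finiteness, and this is what yields Corollary~\ref{cor:mask}. Adding the weak arrow $0\to K$ destroys it, already for $K=2$. Thus losses that charge for direct, indirect \emph{and} total harm have no finite basis for their lower bounds.

\section{Estimation and inference}

\textbf{Motivation.} The margin condition of \cite{yan} excludes $\sup_t\{F_k(t)-F_{k-1}(t)\}=0$, which is what happens when pathway $k$ is harmless. Theorem~\ref{thm:path} offers another route, since it suffices to bound finitely many numbers $r_I$ from above.

Consider a trial with independent samples of size $n$ from the marginals. Let $\widehat r_I$ be \eqref{eq:r} at the empirical laws. Let $\widehat U_0,\dots,\widehat U_m$ be the empirical distribution functions of independent uniform samples of size $n$, and put
\[
C_{n,m}(r)=\inf_{0=s_0\le s_1\le\cdots\le s_{m+1}=r}\ \sum_{k=0}^m\{\widehat U_k(s_{k+1})-\widehat U_k(s_k)\}.
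\]
Its distribution function $\Phi_{n,m,r}$ involves no unknown quantities.

\begin{theorem}[Finite-sample inference]\label{thm:inf}
Let $I$ be a run with $m$ arrows.
\begin{enumerate}
\item[(a)] For all marginals, $\widehat r_I$ is stochastically at least $C_{n,m}(r_I)$. For each value of $r_I$, some marginals give equality in law. Hence
\[
\overline r_I=\sup\{r\in[0,1]:\Phi_{n,m,r}(\widehat r_I)>\alpha\}
\quad\text{satisfies}\quad \Pr(r_I\le\overline r_I)\ge1-\alpha .
\]
\item[(b)] For fixed $m$ and $r$, as $n\to\infty$,
\[
\sqrt n\,\{r-C_{n,m}(r)\}\ \overset{d}{\longrightarrow}\ \lambda_{\max}\big(\sqrt r\,W+\sqrt{r(1-r)}\,\mathrm{diag}(Z)\big).
\]
Here $W$ is Hermitian of size $m+1$, with zero diagonal and independent standard complex Gaussian entries above it, and $Z\sim N(0,I_{m+1})$ is independent of $W$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:inf}.\end{proof}

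\textbf{Simultaneous bounds.} Divide $\alpha$ among the runs and replace each $r_I$ by $\overline r_I$ in Corollaries~\ref{cor:all} and~\ref{cor:mask}. With probability at least $1-\alpha$, all resulting bounds hold together. The criterion may therefore be chosen after seeing the data.

\textbf{Testing for any harm.} The hypothesis that no pathway harms anyone corresponds to $r=1$ and $m=K$. The critical value for $\sqrt n\,\widehat\ell_{1K}$ then tends to a quantile of $\lambda_{\max}(W)$. For $K=1$ this is Smirnov's law, with tail $e^{-x^2}$. For large $K$ the quantile is about $2\sqrt K$, the edge of the semicircle law. Adding $K$ separate Smirnov margins would cost order $K$.

\section{Discussion}

$\bullet$ \textbf{Conclusion.} For sequential pathways, the numbers $\ell_{ij}$ and $u_{ij}$ contain everything that the marginals say about monotone criteria of harm. The Makarov bounds are their diagonal entries.

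$\bullet$ \textbf{Practical implications.} A study can report these two triangular arrays, and readers can then compute sharp bounds for their own criteria. With one mediator and no covariate adjustment, this takes two numbers beyond the Makarov bounds.

$\bullet$ \textbf{Limitations.} The classification is not complete. We do not decide the non-Dynkin trees that consist of a path and one pendant edge. Sharpness is relative to the marginals, so further structural assumptions can tighten the bounds. Theorem~\ref{thm:inf} covers direct samples from the marginals, and does not cover estimated nuisance functions.

\appendix

\section{Stability and single runs}

Write $\|\mu-\mu'\|=\max_v\sup_t|F_v(t)-F'_v(t)|$. Call $\mu$ \emph{rational} if each marginal has finite support and rational weights. Rational families are dense for this distance, by the Glivenko--Cantelli theorem.

\begin{lemma}[Stability]\label{lem:stab}
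If $\|\mu-\mu'\|\le\epsilon$, then every $q\in\G(\mu)$ is within total variation distance $3|V|2^{|E|}\epsilon$ of $\G(\mu')$. In particular, each $\beta_\psi$ is Lipschitz.
\end{lemma}

\begin{proof}
Assume $\epsilon>0$. It suffices to treat the law of a set $S\subseteq G(Y)$. On an extended space write $Y_v=F_v^{-1}(U_v)$ with $U_v$ uniform, and put $Y'_v=(F'_v)^{-1}(U_v)$. For any half-line $D$, the events $Y_v\in D$ and $Y'_v\in D$ differ on a set of probability at most $\epsilon$.

Fix a value $s$ of $S$ with probability $p>0$, and let $\nu_v=\Pr(Y'_v\in\cdot\,,S=s)$. On $\{S=s\}$, for an arrow $e:u\to v$ in $s$, $Y_v\le t$ implies $Y_u\preceq_et$. Hence
\[
\nu_v\{y\le t\}\le\nu_u\{y\preceq_et\}+2\epsilon .
\]
Let $g_v(w)=\inf\{t:\nu_v\{y\le t\}\ge w\}$ for $0<w<p$. If $w'>w+2\epsilon$ and $t=g_v(w')$, then $\nu_u\{y\preceq_et\}>w$. Therefore
\begin{equation}\label{eq:quant}
g_u(w)\preceq_e g_v(w')\qquad\text{whenever }w'>w+2\epsilon .
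\end{equation}

The set $s$ has no directed cycle, because such a cycle would contain a strict arrow. Choose labels $\kappa(v)\in[0,|V|-1]$ that increase strictly along the arrows of $s$. Given $S=s$, draw $w$ uniformly from $(0,p)$ and use the outcomes $g_v\big((w+3\epsilon\kappa(v))\bmod p\big)$. Over all $s$, this is a coupling of $\mu'$. By \eqref{eq:quant}, all arrows of $s$ hold if $w<p-3\epsilon|V|$. Otherwise replace $S$ by $\emptyset$. This changes mass at most $3\epsilon|V|$ for each $s$.
\end{proof}

\begin{lemma}[Single runs]\label{lem:run}
For every run $I$, $\sup_{\Pi(\mu)}\Pr(I\subseteq G(Y))=r_I$.
\end{lemma}

\begin{proof}
Label the vertices $0,\dots,m$. Suppose that $I$ holds and that no $Y_k$ lies in its set in \eqref{eq:r}. Then $Y_0\preceq_1t_1$ fails, so $Y_0\preceq_1Y_1$ gives $Y_1>t_1$. Inductively $Y_k>t_k$ for every $k$, which is a contradiction at $k=m$. A union bound proves ``$\le$''.

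Both sides are Lipschitz in $\mu$. For the converse we may thus assume that each level $k$ has $n$ atoms of mass $1/n$, possibly with equal values. A \emph{chain} picks one atom from each level so that $I$ holds. Disjoint chains extend to a coupling. By Menger's theorem, the largest number of disjoint chains equals the smallest size of a set $D$ of atoms that meets every chain.

Let $a_k$ be the smallest value at level $k$ that can be reached from level $0$ by a partial chain avoiding $D$, with $a_k=\infty$ if there is none. Then $a_m=\infty$. Choose $t_{k+1}=a_k$ if $\preceq_{k+1}$ is strict, and $t_{k+1}$ slightly below $a_k$ if it is weak. If $a_k=\infty$, choose $t_{k+1}$ above all atoms. An atom at level $k$ that is counted in \eqref{eq:r} has value $y<a_k$, and also $a_{k-1}\preceq_ky$ if $k\ge1$. It must therefore lie in $D$. Finally, replacing $t_k$ by $\max_{i\le k}t_i$ orders the thresholds and only shrinks the sets. Thus $r_I\le|D|/n$.
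\end{proof}

\section{Proofs of Theorems~\ref{thm:path} and~\ref{thm:dynkin}}\label{app:basis}

\textbf{Results used.} A \emph{representation} $T$ of $Q$ assigns a finite-dimensional complex vector space $T_v$ to each vertex and a linear map $T_e:T_u\to T_v$ to each arrow $e:u\to v$. The space $\Hom(R,T)$ consists of the families of linear maps $f_v:R_v\to T_v$ with $T_ef_u=f_vR_e$. Write $[R,T]$ for its dimension, which is additive over direct sums. When every $T_v=\mathbb C^n$, the group $\Gamma=\prod_v\mathrm{GL}_n$ acts by $(g\cdot T)_e=g_vT_eg_u^{-1}$.

\begin{itemize}
\item[(F1)] An oriented Dynkin graph has finitely many indecomposable representations up to isomorphism, one for each positive root \cite{gab}.
\item[(F2)] Let $Q$ be a directed path or cycle. For a directed walk $w$ of positive length from $v$, let $R_w$ be the representation generated by one vector at $v$, subject to that vector being killed by $w$. Then $\Hom(R_w,T)\cong\ker T_w$, where $T_w$ is the product of the maps along $w$. On a path, the indecomposables are the $R_w$ and the projectives $P_v$, and $[P_v,T]=\dim T_v$. On a cycle, the indecomposables killed by all walks of length $L$ are the $R_w$ with $|w|\le L$ \cite[Ch.~V]{ass}.
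\item[(F3)] Let $T$ and $N$ be modules with the same dimension vector over a finite-dimensional complex algebra with finitely many indecomposables. Then $N$ lies in the Zariski closure of the orbit of $T$ if and only if $[R,T]\le[R,N]$ for every indecomposable $R$. This is the main theorem of \cite{zwa}, applied to the dual modules.
\end{itemize}

For $S\subseteq E$, let $N_S$ have $\mathbb C$ at every vertex and the scalar $\one\{e\in S\}$ on the arrow $e$. Our criteria are
\begin{equation}\label{eq:h}
\psi_R=h_R^\uparrow,\qquad h_R(S)=[R,N_\emptyset]-[R,N_S].
\end{equation}
In the Dynkin case $R$ ranges over the indecomposables, and on a cycle it ranges over the $R_w$. By (F2), $h_{R_w}(S)$ is the indicator that $S$ contains all arrows of $w$, and $h_{P_v}=0$. The arrows of a walk form a run or, on a cycle, possibly all of $E$. The full cycle never holds. In view of Lemma~\ref{lem:run}, both theorems follow once we show that the finitely many functions \eqref{eq:h} form a basis.

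\medskip\noindent\textbf{Step 1: from couplings to matrices.} Suppose that $\mu_v=n^{-1}\sum_{i}\delta_{y_{v,i}}$ with $y_{v,1}\le\cdots\le y_{v,n}$. Define the linear space
\[
\mathcal L=\{T:\ (T_e)_{ji}=0\text{ unless }y_{u,i}\preceq_ey_{v,j},\text{ for all }e:u\to v\},
\]
and let $\mathcal E=\Gamma\cdot\mathcal L$.

\begin{lemma}\label{lem:lin}
The set $\mathcal E$ is Zariski closed and irreducible. Moreover, $N=N_{S_1}\oplus\cdots\oplus N_{S_n}$ lies in $\mathcal E$ if and only if there are permutations $\sigma_v$ with $S_i\subseteq G\big((y_{v,\sigma_v(i)})_v\big)$ for every $i$.
\end{lemma}

\begin{proof}
Let $\Gamma_0\subset\Gamma$ consist of the tuples of lower triangular matrices. Since the atoms are sorted, $\Gamma_0$ preserves $\mathcal L$. Hence $\{(g\Gamma_0,T):g^{-1}\cdot T\in\mathcal L\}$ is well defined and closed. Its projection $\mathcal E$ is closed because $\Gamma/\Gamma_0$ is projective. It is irreducible because it is the image of $\Gamma\times\mathcal L$.

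If the permutations exist, their matrices carry $N$ into $\mathcal L$. Conversely, let $N=g\cdot T$ with $T\in\mathcal L$. By the Bruhat decomposition, $g=bPb'$ with $b,b'\in\Gamma_0$ and $P$ a tuple of permutation matrices. Then
\[
b^{-1}\cdot N=P\cdot T',\qquad T'=b'\cdot T\in\mathcal L .
\]
Since $N_e$ is diagonal, the $i$th diagonal entry of $b_v^{-1}N_eb_u$ is nonzero whenever $e\in S_i$. On the right this entry is $(T'_e)_{\sigma_v(i),\sigma_u(i)}$, where $\sigma_v$ is the permutation of basis vectors induced by $P_v^{-1}$. So $e\in S_i$ implies $y_{u,\sigma_u(i)}\preceq_ey_{v,\sigma_v(i)}$.
\end{proof}

\noindent\textbf{Step 2: rational marginals.} Let
\[
\mathcal P(\mu)=\{q:\ \E_q\psi_R\le\beta_{\psi_R}(\mu)\text{ for all }R\}.
\]
Clearly $\G(\mu)\subseteq\mathcal P(\mu)$. Suppose that $\mu$ is rational. The admissible joint laws of $(Y,S)$ form a rational polytope. Hence the numbers $\beta_{\psi_R}(\mu)$ are rational, and so are the vertices of $\mathcal P(\mu)$. By convexity it suffices to show that each vertex $q$ lies in $\G(\mu)$.

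By \eqref{eq:support}, each of the finitely many functions $h_R$ has a rational admissible law of $(Y,S)$ with $\E h_R(S)=\beta_{\psi_R}(\mu)$. Let $n$ be a common denominator of these laws, of $\mu$ and of $q$. List each law as $n$ equally likely individuals and take the direct sum of their $N_S$. This gives a representation $N$ for $q$ and a representation $N^R$ for each optimal law. By Lemma~\ref{lem:lin}, $N^R\in\mathcal E$. Since $\E_qh_R\le\E_q\psi_R\le\beta_{\psi_R}(\mu)$,
\begin{equation}\label{eq:cmp}
[R,N^R]\le[R,N].
\end{equation}

We claim that $N$ and all members of $\mathcal E$ are modules over one algebra to which (F3) applies. In the Dynkin case this is the path algebra, by (F1). On a cycle, take the path algebra modulo walks of length $L=n|V|$, and use (F2). Indeed, for $T\in\mathcal L$, a nonzero entry of $T_w$ gives a sequence of $|w|+1$ atoms along which the arrows hold. No atom can recur, because a full turn passes a strict arrow. So $T_w=0$ when $|w|=L$. Also $q(S=E)=0$, so these walks kill $N$ as well.

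It follows that $\mathcal E$ is a finite union of orbits. Being closed and irreducible, it is the closure of a single orbit $\Gamma\cdot T^*$. By (F3) and \eqref{eq:cmp},
\[
[R,T^*]\le[R,N^R]\le[R,N]\qquad\text{for every indecomposable }R .
\]
The other direction of (F3) now gives $N\in\mathcal E$. Lemma~\ref{lem:lin} supplies a coupling that realises $q$.

\medskip\noindent\textbf{Step 3: arbitrary marginals.} Let $q\in\mathcal P(\mu)$, and take rational $\mu^k$ with $\|\mu^k-\mu\|\to0$. For $0<\eta<1$ put $q_\eta=(1-\eta)q+\eta\delta_\emptyset$. Since $\psi_R\ge\psi_R(\emptyset)=0$, for all large $k$ we have
\[
\E_{q_\eta}\psi_R\le(1-\eta)\beta_{\psi_R}(\mu)\le\beta_{\psi_R}(\mu^k).
\]
The last inequality is trivial if $\beta_{\psi_R}(\mu)=0$, and otherwise follows from Lemma~\ref{lem:stab}. By Step 2, $q_\eta\in\G(\mu^k)$. Lemma~\ref{lem:stab} and closedness give $q_\eta\in\G(\mu)$. Letting $\eta\to0$ gives $q\in\G(\mu)$.\qed

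\section{Proofs of the corollaries}\label{app:cor}

\textbf{Corollary~\ref{cor:all}.} For the lower bound, apply Theorem~\ref{thm:path} to the weak path with $\psi(S)=-\varphi([1,K]\setminus S)$. For the upper bound, apply it to the reversed strict path with $\psi=\varphi$.\qed

\medskip\noindent\textbf{Corollary~\ref{cor:two}.} Let $p_k=p(k\in H)$ and $x=p(H=\{1,2\})$. Then
\[
\E_p\varphi=ap_1+bp_2+dx=(c-b)p_1+(c-a)p_2-d\,(p_1+p_2-x).
\]
Use the first expression if $d>0$ and the second if $d\le0$, so that all coefficients are nonnegative. Bound each term using Corollary~\ref{cor:all} and $x\ge(p_1+p_2-1)_+$. This gives the stated bounds. The linear programs attain them at $(p_1,p_2,x)=(\ell_{11},\ell_{22},\underline x)$ and $(u_{11},u_{22},\overline x)$. These points are feasible because, by \eqref{eq:r} and Lemma~\ref{lem:run},
\[
\max_k\ell_{kk}\le\ell_{12}\le\min\{1,\ell_{11}+\ell_{22}\},\qquad (u_{11}+u_{22}-1)_+\le u_{12}\le\min_ku_{kk}.
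\]
This proves the corollary.\qed

\medskip\noindent\textbf{Corollary~\ref{cor:mask}.} Total harm implies $H\ne\emptyset$. So $\fna_{\rm mask}=\Pr(H\ne\emptyset)-\fna_{\rm tot}$, and the lower bound is valid. For sharpness, close the weak path with the strict arrow $K\to0$. Let $q$ put mass $1-\ell_{1K}$ on the set of all weak arrows, mass $\min\{\ell_{1K},r(Y_K<Y_0)\}$ on $\{K\to0\}$, and the rest on $\emptyset$. Shortening a run cannot decrease $r_I$, so $q\in\G(\mu)$ by Theorem~\ref{thm:path}. An individual for whom either nonempty set holds is not masked, which gives the stated value.

The upper bound is valid by a union bound. For sharpness, close the reversed strict path with the weak arrow $0\to K$. Let $q$ put mass $a_k$ on $\{k\to k-1,\ 0\to K\}$ and the rest on $\emptyset$. The only runs inside these sets are single arrows, $1\to0\to K$, and $0\to K\to K-1$. By Theorem~\ref{thm:path}, $q\in\G(\mu)$ as soon as $\sum_ka_k\le r(Y_0\le Y_K)$ and each $a_k$ is at most the $k$th summand in the stated bound. Each of these sets implies masked harm, and $\sum_ka_k$ can reach the stated minimum.\qed

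\section{Proof of Theorem~\ref{thm:no}}\label{app:no}

With weak arrows, the condition $S\subseteq G(y)$ is closed in $y$. Since $\Pi(\mu)$ is weakly compact, every $q\in\G(\mu)$ is realised by an actual pair $(Y,S)$.

\textbf{Reduction.} Deleting arrows or vertices replaces $\G(\mu)$ by a linear image. Next, give the two ends of an arrow $e:u\to v$ the same marginal. On the face $q(e\in S)=1$ we then have $Y_u=Y_v$ almost surely. This face is a copy of the set $\G$ for the diagram with $e$ contracted. Faces and linear images of polytopes are polytopes, so it suffices to treat a diagram obtained by deletions and contractions.

A cycle in the underlying graph has at least three arrows, and they do not all point the same way around. It therefore contracts to the triangle $0\to1\to2$, $0\to2$. A tree with at least four leaves reduces to a star with four legs of length one. Any other tree allowed by the hypothesis contains three legs of length two.

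In each of these three cases we find affine functions $f,g$ on $\G(\mu)$ such that
\[
f\ge0,\qquad f=0\Rightarrow g=0,\qquad \sup_{f>0}g/f=\infty .
\]
This cannot happen on a polytope, where checking the vertices gives $g\le Cf$ for some $C$.

\textbf{The triangle.} Take the marginals of the law that gives mass $2^{-j}$ to $(2j,2j+1,2j)$, $j\ge1$. Let $f=q(0\to2\notin S)$ and $g=q(\{0\to1,1\to2\}\subseteq S)$. If $f=0$, then $Y_0=Y_2$ almost surely, and parity gives $g=0$. Now fix $J\ge2$ and $z=2^{-J}$. For each $j\le J$, change the last coordinate on mass $z$, to $2j+2$ if $j<J$ and to $2$ if $j=J$. The marginals are unchanged, and $S=G(Y)$ gives $f=z$ and $g=(J-1)z$.

\textbf{The two trees.} Put $m=2$ for four legs of length one, and $m=3$ for three legs of length two. On a given leg, let $Y^0,\dots,Y^{m-1}$ be the outcomes from the centre outwards. Put $\eta_k=1$ if the $k$th arrow points outwards and $\eta_k=-1$ otherwise. The leg has \emph{state} $s$ if $S$ contains exactly its first $s$ arrows. Assign each state a rank $\rho(s)$. If $\eta_1=1$, take
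\[
(\rho(0),\dots,\rho(m-1))=
\begin{cases}(0,1),&m=2,\\(0,1,2),&m=3,\ \eta_2=\eta_1,\\(0,2,1),&m=3,\ \eta_2=-\eta_1.\end{cases}
\]
If $\eta_1=-1$, take $m-1$ minus these values.

Define arrow sets $S_1,\dots,S_m$ and $S'_1,\dots,S'_m$ by their ranks on the legs. For $m=2$, the $S_i$ are $(1,1,0,0),(0,0,1,1)$ and the $S'_i$ are $(1,0,1,0),(0,1,0,1)$. For $m=3$, the $S_i$ are the cyclic shifts of $(0,1,2)$ and the $S'_i$ are those of $(0,2,1)$. All $2m$ sets are distinct and have the same rank sum. On every leg, each of the two families uses each state once.

Choose points $x_{j,i}\in(0,1)$, $j\ge1$, $i\in[1,m]$, strictly increasing in the lexicographic order of $(j,i)$. Let $\mu$ consist of the marginals of the following \emph{reference law}. With probability $2^{-j}/m$, put $S=S_i$. On a leg in state $s$, put $Y^k=x_{j,i}$ for $k\le s$. For $k>s$, give $Y^k$ a \emph{blocking value}, namely $-k$ if $\eta_k=1$ and $k+1$ if $\eta_k=-1$.

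In any coupling of $\mu$, the $k$th arrow fails when $Y^k$ takes its blocking value, which has probability $k/m$. So every term of
\[
f=q\big(S\notin\{S_1,\dots,S_m,S'_1,\dots,S'_m\}\big)+\sum_{\rm legs}\sum_{k=1}^{m-1}\Big\{1-\frac km-q(k\text{th arrow}\in S)\Big\}
\]
is nonnegative. Let $g=q(S\in\{S'_1,\dots,S'_m\})$.

\emph{Suppose that $f=0$.} Then $Y^k\in(0,1)$ exactly when $s\ge k$, almost surely. Hence $\E[Y^k;s\ge k]$ has its reference value. It follows that $\E[Y^0;s\ge k]$ differs from its reference value by $\xi_k=\E[Y^0-Y^k;s\ge k]$. Define the nonnegative numbers
\[
d_1=\E[\eta_1(Y^1-Y^0);s=1],\quad d_2=\E[\eta_1(Y^1-Y^0);s=2],\quad d_3=\E[\eta_2(Y^2-Y^1);s=2],
\]
with $d_2=d_3=0$ if $m=2$. Then $\xi_1=-\eta_1(d_1+d_2)$ and, if $m=3$, $\xi_2=-\eta_1d_2-\eta_2d_3$. In the three cases defining $\rho$, the deviation of $\E[\rho(s)Y^0]$ from its reference value is
\[
\eta_1\xi_1=-d_1,\qquad \eta_1(\xi_1+\xi_2)=-(d_1+2d_2+d_3),\qquad \eta_1(2\xi_1-\xi_2)=-(2d_1+d_2+d_3).
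\]
The rank sum is constant, so these deviations add to zero over the legs. All the $d_i$ therefore vanish, and $Y^k=Y^0$ on $\{s\ge k\}$. If $Y^0=x_{j,i}$, the support of $Y^k$ then forces $s$ to be at most the state of $S_i$ on that leg. The two have the same expectation, so they are equal almost surely. Thus $S=S_i$, and $g=0$.

\emph{The ratio is unbounded.} Fix $J\ge5$ and $z=2^{-J}/m$. For each $(j,i)$ with $j\le J$, modify mass $z$ of the reference law as follows. Keep the centre at $x_{j,i}$. On each leg, let $s$ be the state of $S'_i$, and let $i'$ be the index for which $S_{i'}$ has state $s$. Put
\[
Y^k=x_{j+\eta_1+\cdots+\eta_k,\,i'}\qquad(1\le k\le s),
\]
with the first index read cyclically in $[1,J]$. Use blocking values for $k>s$. Both index maps are bijections, so the marginals are unchanged. If $3\le j\le J-2$, all arrows of $S'_i$ hold, and we set $S=S'_i$. Otherwise we set $S=\emptyset$. Then $g=(J-4)mz$ and $0<f\le4mz(1+|E|)$. Let $J\to\infty$.\qed

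\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

\textbf{(a)} Label the vertices $0,\dots,m$. The domination is trivial if $r_I=0$. Otherwise fix $0<r<r_I$. By Lemma~\ref{lem:run}, after extending the probability space, some coupling has an event of probability $r$ on which $I$ holds. Let $\nu_k$ be the law of $Y_k$ restricted to this event, and let $g_k$ be its quantile function on $(0,r)$. The argument for \eqref{eq:quant}, with $\epsilon=0$, gives $g_{k-1}(w)\preceq_kg_k(w')$ for $w<w'$. Extend $g_k$ to $(r,1)$ by the quantile function of $\mu_k-\nu_k$. The samples can then be generated as $g_k(U_{k,i})$ from independent uniforms.

Increasing chains of uniforms in $(0,r)$ map to chains of the samples. The Menger argument in Lemma~\ref{lem:run} does not need equally many atoms at each level. It shows that the largest number of disjoint chains of such uniforms is $nC_{n,m}(r)$ almost surely. Hence $\widehat r_I\ge C_{n,m}(r)$. Now $C_{n,m}(r)=C_{n,m}(r_I)$ unless a uniform falls in $(r,r_I]$. Letting $r\uparrow r_I$ proves the domination.

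For equality, let $\mu_k$ be Lebesgue measure on $(0,r)$ plus an atom of mass $1-r$. Place the atom at $2$ if $k=0$ and at $-k$ otherwise. No chain can use these atoms, so $r_I=r$ and $\widehat r_I$ has the law of $C_{n,m}(r)$.

Finally, $r_I>\overline r_I$ implies $\Phi_{n,m,r_I}(\widehat r_I)\le\alpha$. By the domination, this event has probability at most $\alpha$.

\textbf{(b)} We may assume $r>0$. By Donsker's theorem, $\sqrt n\{r-C_{n,m}(r)\}$ converges in law to
\[
\Lambda_r(B^\circ)=\max_{0=s_0\le\cdots\le s_{m+1}=r}\ \sum_{k=0}^m\{B^\circ_k(s_{k+1})-B^\circ_k(s_k)\},
\]
where the $B^\circ_k$ are independent Brownian bridges on $[0,1]$. For a standard Brownian motion $B$ in $\mathbb R^{m+1}$, Theorem~1 and equation~(9) of \cite{bgh} give
\[
\big(\Lambda_1(B),B(1)\big)\overset d=\big(\lambda_{\max}(W+\mathrm{diag}(Z)),Z\big).
\]
By Brownian scaling, the law of $\Lambda_r(B)$ given $B(r)=b$ is that of $\lambda_{\max}(\sqrt r\,W+\mathrm{diag}(b))$ for almost every $b$. Both laws are weakly continuous in $b$, so this holds for every $b$. Given $B^\circ(r)=b$, the process $B^\circ$ on $[0,r]$ has the law of $B$ given $B(r)=b$. Since $B^\circ(r)\sim N(0,r(1-r)I_{m+1})$, the claim follows.\qed

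\end{document}
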